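# Off-Center Bisection Solves Well-Conditioned Generalized Multiplicative Programs with Polynomially Many Nodes, and Midpoint Bisection Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the position of the cut affects rectangular branch and bound for the generalized nonlinear multiplicative programming problem (MP) in $n$ variables. The convex functions are kept exact, and the reverse constraint is linearized and met to a tolerance $\epsilon$. Suppose that the global solution is unique and has a quadratic growth condition number $\kappa\le n$. For every fixed $\alpha<1/2$, bisection of ratio $\alpha$ with restarts needs only $(en/\kappa)^{O(\kappa)}\log^2(1/\epsilon)$ nodes if each cut is placed away from an earlier relaxation solution. On explicit problems with a randomly placed solution, midpoint bisection of the longest edge needs $\exp(\Theta(\kappa^{1/3}n^{2/3}))$ nodes on average. For $\kappa$ above an absolute constant, no rectangular branching rule improves the order of the exponent of the off-center rule. A variable ratio gives, without regularity assumptions, a bound polynomial in $n$ and in packing numbers of the nearly optimal sets.

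## 1. Introduction

This paper concerns the generalized nonlinear multiplicative programming problem

$$
(\mathrm{MP})\quad
\begin{cases}
\min & f_0(y)\\
\text{s.t.} & f_j(y)\le 1,\quad j=1,\dots,p,\\
& f_{p+1}(y)\ge 1,\\
& y_i^L\le y_i\le y_i^U,\quad i=1,\dots,n,
\end{cases}
\tag{1}
$$

where $0<y_i^L<y_i^U<\infty$ and

$$
f_j(y)=\prod_{k=1}^{T_j}\Big(\sum_{l=1}^{m_j}\beta_{jkl}\prod_{i=1}^n y_i^{a_{jkli}}\Big)^{\gamma_{jk}},\qquad \beta_{jkl}>0,\quad \gamma_{jk}>0 .
\tag{2}
$$

Yang, Shen, and Pei [1] solve (MP) by rectangular branch and bound. They divide the longest edge in a ratio $\alpha\in(0,1/2]$, and they report fewer iterations for $\alpha=0.35$ than for $\alpha=0.5$. When $\alpha<1/2$, their rule admits two cut points and leaves the choice open. One might expect the ratio to affect only a constant factor. We show that the choice between the two points can separate polynomial from superpolynomial growth in the dimension.

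The obstacle is the *cluster effect*, the accumulation of boxes that cannot be discarded near a global solution. Earlier work falls into three groups.

The first group estimates the size of the cluster [2–5]. The closest paper is that of Wechsung, Schaber, and Barton [4]. For second-order relaxations with a bounded error constant, they cover the nearly optimal region with polynomially many cubes, one of which is centered at the solution. A branching rule does not know the solution and need not produce those cubes.

The second group bounds the work of actual algorithms. Worst-case bounds are exponential in the number of branching variables; see [6] for a recent example. Bounds by packing numbers of nearly optimal sets [7, 8] are intended for fixed dimension, and passing from a point to the grid cells around it can cost a factor $2^n$.

The third group concerns the cut point. Common choices are the midpoint, the incumbent [9], and a point between the midpoint and the relaxation solution [10, 11]. Exclusion regions [12] instead keep a known solution inside a box, which is certified by derivative enclosures.

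The purpose of this paper is to determine how much the cut point can gain. Let $L=O(\log(1/\epsilon))$ be the number of length scales, and let $\kappa\ge1$ be the condition number of Section 3.2. It is finite whenever the global solution is unique and satisfies the second-order sufficient condition. Each node requires one convex geometric program of fixed size. We prove the following.

1. If $\kappa\le n$, cutting *away* from an earlier relaxation solution needs $L^2(en/\kappa)^{O(\kappa)}$ iterations for any fixed $\alpha<1/2$, using restarts. With a random ratio, a single tree of expected size $L(en/\kappa)^{O(\kappa)}$ suffices. Neither rule knows $\kappa$ or the solution (Theorems 5 and 6).
2. On an explicit family with a randomly placed solution, midpoint bisection of the longest edge needs $\exp(\Theta(\kappa^{1/3}n^{2/3}))$ iterations on average. At a tolerance of order $1/n$, the count remains superpolynomial for every choice of branching variables, even if cuts may move from the midpoint toward the solution (Theorem 12).
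3. On the same family, for $72\le\kappa\le n$, every rectangular branching rule needs $(en/\kappa)^{\Omega(\kappa)}$ nodes, even with the tightest convex relaxation of the feasible set (Theorem 13).
4. For every feasible problem (MP), a ratio chosen in $[1/3,1/2]$ gives at most $6nLN^3$ iterations. Here $N$ is a sum of packing numbers of the nearly optimal sets, at a resolution finer than the box width by a factor $O(\log\log(4nL))$ (Theorem 7). For arbitrary sets, a factor of order $\log\log n$ is necessary (Proposition 14).

Several ideas are borrowed. The linearization is that of [1], and the lattice point count in Theorem 5 follows [4]. Counts of grid cells meeting a ball also occur in near neighbor search [13]. Lemma 4 adapts the separator argument of Indyk [14], and Proposition 14 adapts a distribution of Andoni, Croitoru, and Pătraşcu [15].

Section 2 reformulates (MP), and Section 3 describes the strategies. Section 4 states the algorithm and proves the upper bounds. Section 5 contains the test problems and the lower bounds, and Section 6 concludes.

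## 2. Equivalent Reformulation

Put $x_i=\ln y_i$ and $F_j(x)=\ln f_j(y)$, and write $G=F_{p+1}$. Each $F_j$ is a positive combination of log-sum-exp functions, so it is smooth and convex. Let $\overline\Omega$ be the image of the original box, and let

$$
S=\{x\in\overline\Omega\mid F_j(x)\le0,\ j=1,\dots,p\}.
$$

As in [1], problem (MP) is equivalent to the reverse convex program

$$
(\mathrm{RCP})\qquad v^*=\min\{F_0(x)\mid x\in S,\ G(x)\ge0\}.
\tag{3}
$$

We assume throughout that it is feasible. For $\delta\ge0$, define the nearly optimal set

$$
X(\delta)=\{x\in S\mid F_0(x)\le v^*,\ G(x)\ge-\delta\}.
\tag{4}
$$

The set $X(0)$ consists of the global solutions. The algorithm returns a point of $X(\epsilon)$. In the original variables, its objective value is at most the optimal value, it satisfies $f_{p+1}\ge e^{-\epsilon}$, and it satisfies all other constraints.

We write $|\cdot|$ for the Euclidean norm and $w(\Omega)$ for the length of the longest edge of a box $\Omega$. All boxes are closed. Finally, put

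$$
d_k=\max_l\sum_{i=1}^n|a_{p+1,kli}|,\qquad K=\frac14\sum_{k=1}^{T_{p+1}}\gamma_{p+1,k}\,d_k^2 .
\tag{5}
$$

The constant $K$ depends only on the degrees and powers of the factors in the reverse constraint.

## 3. Key Strategies of the Algorithm

Let $h_\ell=2^{-\ell}w(\overline\Omega)$. A box has *level* $\ell$ if $h_{\ell+1}<w(\Omega)\le h_\ell$. We assume $0<\epsilon<Kh_0^2$, since otherwise the root relaxation suffices by Lemma 2 below. Put

$$
L=\Big\lceil\tfrac12\log_2\big(Kh_0^2/\epsilon\big)\Big\rceil ,\qquad\text{so that}\qquad Kh_L^2\le\epsilon<Kh_{L-1}^2 .
\tag{6}
$$

### 3.1. Linearization Strategy

We apply the two-part linearization of [1] to the reverse constraint only. Write its $k$th posynomial as $\eta_k(x)=\sum_l e^{Y_l(x)}$, where the affine function $Y_l$ has range $[\underline Y_l,\overline Y_l]$ on $\Omega$. Replace each exponential by its chord over this range, and call the sum $\hat\eta_k(x)$.

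On $\Omega$, this sum lies between $\underline\eta=\sum_le^{\underline Y_l}$ and $\overline\eta=\sum_le^{\overline Y_l}$. Let $\Lambda_k$ be the tangent of the logarithm that is parallel to its chord over $[\underline\eta,\overline\eta]$. A chord over a single point means the tangent there. Define the affine function

$$
U_\Omega(x)=\sum_k\gamma_{p+1,k}\,\Lambda_k(\hat\eta_k(x)).
$$

Its error has a bound that does not involve the dimension.

**Lemma 1.** *On every box $\Omega$, one has $G\le U_\Omega\le G+Kw(\Omega)^2$.*

*Proof.* Hoeffding's lemma [16], for a distribution on two points, states that

$$
0\le\ln\big((1-s)e^a+se^b\big)-\big((1-s)a+sb\big)\le\frac{(b-a)^2}{8},\qquad 0\le s\le1.
\tag{7}
$$

Put $w=w(\Omega)$. Each range $[\underline Y_l,\overline Y_l]$ has length at most $d_kw$. Hence (7) gives $\eta_k\le\hat\eta_k\le e^{d_k^2w^2/8}\eta_k$.

We also have $\ln\overline\eta-\ln\underline\eta\le d_kw$. By (7) again, the logarithm exceeds its chord on $[\underline\eta,\overline\eta]$ by at most $d_k^2w^2/8$. Therefore $\ln\le\Lambda_k\le\ln+\,d_k^2w^2/8$ on this interval. It follows that

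$$
\ln\eta_k\le\Lambda_k(\hat\eta_k)\le\ln\eta_k+d_k^2w^2/4 .
$$

Multiply by $\gamma_{p+1,k}$ and sum over $k$. ∎

The lower bound of a box is

$$
\mathrm{LB}(\Omega)=\min\{F_0(x)\mid x\in S\cap\Omega,\ U_\Omega(x)\ge0\},
\tag{8}
$$

with the value $+\infty$ if this convex program is infeasible. We assume that (8) is solved exactly, and we denote a minimizer by $\omega(\Omega)$.

### 3.2. Global Solution Location

**Lemma 2.** *If $\mathrm{LB}(\Omega)\le v^*$, then $\omega(\Omega)\in\Omega\cap X(Kw(\Omega)^2)$.*

*Proof.* The point $\omega=\omega(\Omega)$ lies in $S\cap\Omega$ and has $F_0(\omega)\le v^*$. By Lemma 1, $G(\omega)\ge U_\Omega(\omega)-Kw(\Omega)^2\ge-Kw(\Omega)^2$. ∎

Two of our three upper bounds use the following condition.

*Assumption 1.* There are a point $x^*$ and a number $\kappa\ge1$ such that

$$
|x-x^*|^2\le\kappa h^2\qquad\text{for all } h\ge0 \text{ and } x\in X(Kh^2).
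\tag{9}
$$

We call $\kappa$ a *condition number*. Taking $h=0$ shows that $x^*$ is the unique global solution. Points with $F_0>v^*$ are not restricted, so other local solutions are allowed.

**Lemma 3.** *Suppose that $x^*$ is the unique global solution and is a Karush–Kuhn–Tucker point. If the Hessian of a corresponding Lagrangian is positive on all nonzero critical directions, then Assumption 1 holds for some $\kappa$.*

*Proof.* Otherwise there are points $x^\nu\in S\setminus\{x^*\}$ with $F_0(x^\nu)\le v^*$ and $0<-G(x^\nu)=o(|x^\nu-x^*|^2)$. Every accumulation point is a global solution, so $x^\nu\to x^*$.

Pass to a subsequence along which $(x^\nu-x^*)/|x^\nu-x^*|\to d$. Then $\nabla F_0(x^*)^Td\le0$, and $d$ satisfies all linearized active constraints. Thus $d$ is critical.

Let $\mathcal L$ be the Lagrangian, and let $\mu\ge0$ be the multiplier of the reverse constraint. Then

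$$
\mathcal L(x^\nu)-\mathcal L(x^*)\le-\mu G(x^\nu)=o(|x^\nu-x^*|^2).
$$

Since $\nabla\mathcal L(x^*)=0$, this gives $d^T\nabla^2\mathcal L(x^*)d\le0$, a contradiction. ∎

### 3.3. Bisection of Ratio α away from an Anchor

Let $[t^-,t^+]$ be a longest edge of the current box, with length $w$ and coordinate $i$. Given $\alpha\in(0,1/2)$ and a point $z$, called the *anchor*, we cut at

$$
t=\begin{cases}
t^-+\alpha w,& z_i\ge (t^-+t^+)/2,\\
t^+-\alpha w,& z_i<(t^-+t^+)/2 .
\end{cases}
\tag{10}
$$

Whether or not $z$ lies in the box,

$$
|t-z_i|\ge(1/2-\alpha)\,w.
\tag{11}
$$

A *restart* discards the current tree and returns to $\overline\Omega$.

**Rule A (fixed ratio).** Fix $\alpha\in(0,1/2)$. Begin with $z=\omega(\overline\Omega)$ and $\bar\ell=0$. If the current box $\Omega$ has a level $\ell>\bar\ell$, set $z=\omega(\Omega)$ and $\bar\ell=\ell$, and restart. Otherwise cut by (10).

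**Rule B (random ratio, no restarts).** Let $z^\ell$ be the relaxation solution of the first selected box of level $\ell$. To cut a box of level $\ell$, draw a new independent $\alpha$ uniformly from $[0.3,0.4]$, and apply (10) with $z=z^\ell$.

### 3.4. Bisection with Many Anchors

If the nearly optimal points are spread out, a cut cannot avoid all of them. It can, however, either avoid almost all of them or divide them usefully. The next lemma expresses this idea of Indyk [14].

**Lemma 4.** *Let $J\ge1$ be an integer. Consider an edge of length $w$ and $m\ge1$ closed intervals, each of length less than $w/(6J)$. Let $m_-(t)$ and $m_+(t)$ count the intervals that meet $(-\infty,t]$ and $[t,\infty)$, respectively. Then some $t$ in the middle third of the edge satisfies*

$$
m_-(t)^2+m_+(t)^2\le\big(1+2^{-2^J}\big)m^2 .
\tag{12}
$$

*Proof.* Let $t_0$ be the midpoint, and put $t_j=t_0+jw/(6J)$ for $|j|\le J$. Let $a_j$ be the fraction of intervals lying strictly to the left of $t_j$. After a reflection, we may assume $a_0\le1/2$. For $j<0$,

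$$
m_+(t_j)=(1-a_j)m,\qquad m_-(t_j)\le a_{j+1}m .
$$

Put $\zeta=2^{-2^J}$. If (12) fails at $t_j$, then

$$
a_{j+1}^2>1+\zeta-(1-a_j)^2\ge\zeta+a_j .
$$

If it fails at all of $t_{-J},\dots,t_{-1}$, then $a_{-J+1}>\zeta^{1/2}$, and by induction $a_0>\zeta^{2^{-J}}=1/2$. This is a contradiction. ∎

From now on, put

$$
J=\lceil\log_2\log_2(4nL)\rceil,\qquad r_\ell=\frac{h_\ell}{24J}.
\tag{13}
$$

**Rule C (variable ratio).** Keep a list of cubes $\{x\mid\|x-z\|_\infty\le r\}$, initially empty. A listed cube is *relevant* to a box $\Omega$ of level $\ell$ if it meets $\Omega$ and has radius at most $r_\ell$.

If no relevant cube contains $\omega(\Omega)$, add the cube with center $\omega(\Omega)$ and radius $r_\ell$, and restart. Otherwise project the relevant cubes onto the axis of a longest edge, and cut at a point given by Lemma 4.

The lemma applies because $2r_\ell<w(\Omega)/(6J)$.

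## 4. Algorithm and Its Convergence

### 4.1. Algorithm Statement

*Step 1 (initialization).* Set $Q=\{\overline\Omega\}$, and solve (8) for $\overline\Omega$.

*Step 2 (selection).* Choose $\Omega\in Q$ with the least lower bound.

*Step 3 (convergence checking).* If $G(\omega(\Omega))\ge-\epsilon$, return $\omega(\Omega)$.

*Step 4 (branching).* Apply the chosen rule. If it requires a restart, keep its updated data and go to Step 1. Otherwise replace $\Omega$ in $Q$ by its two parts.

*Step 5 (bounding).* Solve (8) for both parts, and go to Step 2.

An *iteration* is one execution of Step 2. A *pass* is the work from Step 1 until the next restart or termination.

The boxes in $Q$ cover $\overline\Omega$, so every selected box has $\mathrm{LB}(\Omega)\le v^*$. Consequently, the returned point lies in $X(\epsilon)$, whether or not Assumption 1 holds. By Lemma 2 and (6), every box reaching Step 4 has level at most $L-1$.

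We will also use the following observation. Along a branch of the tree, a given coordinate is cut at most $\lceil1/\alpha\rceil$ times per level under Rule A, since $(1-\alpha)^{1/\alpha}<1/2$. Under Rules B and C it is cut at most twice per level, since $0.7^2<1/2$.

### 4.2. Problems with a Finite Condition Number

**Theorem 5.** *Let Assumption 1 hold, and let $0<\alpha<1/2$. Put $\theta=\min\{\alpha,1/2-\alpha\}$ and $b=\lfloor16\kappa/\theta^2\rfloor$. With Rule A, the algorithm stops after at most*

$$
L+L^2\,n\,\lceil1/\alpha\rceil\binom{2n+b}{b}
\tag{14}
$$

*iterations. For $\kappa\le n$, this is at most $L^2(en/\kappa)^{C(\alpha)\kappa}$, where $C(\alpha)$ depends only on $\alpha$.*

*Proof.* There are at most $L$ passes, and each has exactly one iteration without a cut. Fix a pass, with anchor $z$. Fix a level $\ell\le\bar\ell$, and put $h=h_{\ell+1}$.

By Lemma 2 and (9), $|z-x^*|\le\sqrt\kappa\,h_{\bar\ell}$. Hence every box $\Omega$ of level $\ell$ that is cut in this pass satisfies

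$$
|\omega(\Omega)-z|\le\sqrt\kappa\,(h_\ell+h_{\bar\ell})\le4\sqrt\kappa\,h .
\tag{15}
$$

Subdivide each edge of $\overline\Omega$ by (10), cutting an interval exactly when its length exceeds $h$. Call the products of the resulting intervals *cells*. A box of level $\ell$ arises by cutting only edges longer than $h$, so it is a union of cells. Thus each box in (15) contains a cell within distance $4\sqrt\kappa\,h$ of $z$.

Number the intervals of coordinate $i$ consecutively by integers, assigning $0$ to the interval that contains $z_i$. By (11), every cut point is at distance at least $(1/2-\alpha)h$ from $z_i$. If there is more than one interval, each has length at least $\alpha h$. An interval with number $\nu_i\ne0$ is therefore at distance at least

$$
(1/2-\alpha)h+(|\nu_i|-1)\alpha h\ge\theta|\nu_i|h
$$

from $z_i$. A cell within distance $4\sqrt\kappa\,h$ of $z$ consequently has

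$$
\sum_i|\nu_i|\le\sum_i\nu_i^2\le b .
$$

Splitting $\nu$ into its positive and negative parts shows that there are at most $\binom{2n+b}{b}$ such cells.

The boxes that contain a given cell lie on one branch, and at most $n\lceil1/\alpha\rceil$ of them are cut at level $\ell$. Summing over levels and passes gives (14).

The last assertion follows from $\binom{2n+b}{b}\le(e(2n+b)/b)^b$ and $n\le(en/\kappa)^\kappa$. ∎

Without restarts, an inaccurate early anchor may place a cut very close to $x^*$, and that cut affects all later levels. A random ratio limits this effect.

**Theorem 6.** *Let Assumption 1 hold with $\kappa\le n$. With Rule B, the expected number of iterations is at most $L(en/\kappa)^{C\kappa}$, where $C$ is an absolute constant.*

*Proof.* Fix $\ell<L$. Put

$$
h=h_{\ell+1},\qquad\lambda=400\ln(en/\kappa),\qquad W(\Omega)=\exp\big(-\lambda\operatorname{dist}(x^*,\Omega)^2/h^2\big).
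$$

Suppose that a box $\Omega$ of level $\ell-a$, where $a\ge0$, is cut at $x_i=t$ into $\Omega'$ and $\Omega''$. Its width $w$ exceeds $2^ah$. Let $\hat x_i$ be the point of the edge nearest to $x_i^*$. One part has the same distance from $x^*$ as $\Omega$. For the other part, the squared distance increases by at least $(t-\hat x_i)^2$. Hence

$$
W(\Omega')+W(\Omega'')=(1+\xi)W(\Omega),\qquad 0\le\xi\le e^{-\lambda(t-\hat x_i)^2/h^2}.
\tag{16}
$$

Let $\bar\xi(\Omega)$ be the expectation of $\xi$ given everything that precedes the draw of $\alpha$.

Call coordinate $i$ *bad* at level $\ell-a$ if $|z_i^{\ell-a}-x_i^*|>h_{\ell-a}/40$. Since $|z^{\ell-a}-x^*|^2\le\kappa h_{\ell-a}^2$, at most $1600\kappa$ coordinates are bad at that level.

If $i$ is not bad, then (11) gives $|t-x_i^*|\ge w/10-w/20=w/20$. The point $\hat x_i$ is either $x_i^*$ or an endpoint of the edge, so $|t-\hat x_i|\ge w/20$. Therefore

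$$
\bar\xi(\Omega)\le\Big(\frac{\kappa}{en}\Big)^{4^a}\le\frac\kappa n\,e^{-4^a}.
\tag{17}
$$

For any coordinate, the side chosen in (10) does not depend on $\alpha$. Thus $t$ is conditionally uniform on an interval of length $w/10$. Since $\lambda\ge400$,

$$
\bar\xi(\Omega)\le\frac{10}{w}\int_{-\infty}^{\infty}e^{-\lambda s^2/h^2}\,ds=\frac{10h}{w}\sqrt{\frac\pi\lambda}\le2^{-a}.
\tag{18}
$$

Let $\mathcal P$ be the evolving partition formed by only those cuts that are made in boxes of level at most $\ell$. For $\Omega\in\mathcal P$, let $Z(\Omega)$ be the product of $1+\bar\xi$ over its proper ancestors. Each coordinate is cut at most twice per level along a branch. Using (18) for the bad coordinates and (17) for the others, we always have

$$
\ln Z(\Omega)\le\sum_{a\ge0}\big(2\kappa e^{-4^a}+3200\kappa\,2^{-a}\big)\le6401\kappa .
$$

By (16), the sum $\sum_{\Omega\in\mathcal P}W(\Omega)/Z(\Omega)$ is a martingale with initial value $1$. The number of iterations is bounded, because the tree has depth at most $2nL$. At termination, therefore,

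$$
\mathbb E\sum_{\Omega\in\mathcal P}W(\Omega)\le e^{6401\kappa}.
\tag{19}
$$

Every box that is cut at level $\ell$ lies within distance $2\sqrt\kappa\,h$ of $x^*$. It has a descendant in the final partition $\mathcal P$ at the same distance, and that descendant has weight at least $e^{-4\lambda\kappa}$. Each member of $\mathcal P$ has at most $2n$ proper ancestors of level $\ell$. By (19), the expected number of cuts at level $\ell$ is at most

$$
2n\,e^{6401\kappa}(en/\kappa)^{1600\kappa}.
$$

Summing over the $L$ levels completes the proof. ∎

### 4.3. General Problems

Let $N_\ell$ be the largest number of points of $X(Kh_\ell^2)$ whose pairwise distances in the maximum norm exceed $r_\ell$. Put $N=\sum_{\ell<L}N_\ell$.

**Theorem 7.** *For every feasible problem (MP), the algorithm with Rule C stops after at most $6nLN^3$ iterations.*

*Proof.* By Lemma 2, the centers of the listed cubes of radius $r_\ell$ lie in $X(Kh_\ell^2)$. Each new center lies outside all earlier cubes of that radius. Hence at most $N$ cubes are ever listed, and there are at most $N$ restarts.

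Fix a pass, and let $m(\Omega)$ count the cubes relevant to $\Omega$. A cube that is relevant to a child is relevant to its parent. Since $2^{-2^J}\le1/(4nL)$, Lemma 4 shows that every cut satisfies

$$
m(\Omega')^2+m(\Omega'')^2\le\Big(1+\frac1{4nL}\Big)m(\Omega)^2 .
$$

Boxes that are cut have depth less than $2nL$. At each such depth, the sum of $m(\Omega)^2$ is therefore at most $e^{1/2}N^2<2N^2$. Every box that is cut has $m(\Omega)\ge1$, so the pass makes at most $4nLN^2$ cuts.

The first pass consists of one iteration. The total is at most $1+N(1+4nLN^2)\le6nLN^3$. ∎

**Corollary 8.** *Suppose that there are $s$ points such that, for every $h\ge0$, each point of $X(Kh^2)$ lies within distance $\sqrt\kappa\,h$ of one of them, where $\kappa\ge1$. Then Rule C needs at most $s^3L^4(2n+1)^{O(\kappa J^2)}$ iterations.*

*Proof.* Assign each point $x$ of a packing counted by $N_\ell$ to one of the $s$ points, say $z$, with $|x-z|\le\sqrt\kappa\,h_\ell$. Round $(x-z)/r_\ell$ to a nearest integer vector $\nu$. Distinct points assigned to $z$ give distinct vectors.

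Since $|\nu_i|\le2|x_i-z_i|/r_\ell$, we have $\sum_i\nu_i^2\le b$, where $b=\lfloor4(24J)^2\kappa\rfloor$. Thus $N_\ell\le s(2n+1)^b$, and Theorem 7 applies. ∎

*Remark 9.* Theorem 7 can be compared with the best possible partition for a weaker bounding scheme. Put $K'=(24J)^2K$. Consider any cover of $\overline\Omega$ by boxes, each of which either misses $X(K'w(\Omega)^2)$ or satisfies $K'w(\Omega)^2\le\epsilon$. For $\ell<L$, a box of this cover that meets $X(Kh_\ell^2)$ has width less than $r_\ell$. The cover therefore has at least $\max_\ell N_\ell\ge N/L$ boxes. Thus the work of Rule C is polynomial in $n$, $L$, and the size of the smallest such cover.

The proofs in this section use the relaxation only through Lemma 2. They also apply to the minimization of a function $f$ with underestimators of error at most $Kw(\Omega)^2$. In that case, take $X(\delta)=\{f\le\min f+\delta\}$ and stop when $f(\omega(\Omega))-\mathrm{LB}(\Omega)\le\epsilon$.

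## 5. Test Problems and Lower Bounds

**Example 10.** Let $1\le\sigma\le n/4$ and $c\in[-1/2,1/2]^n$. Put $P_i(y_i)=\frac12(e^{-c_i}y_i+e^{c_i}y_i^{-1})$, and consider the following problem in $n+1$ variables:

$$
\begin{aligned}
\min\quad & y_0^{\sigma}\prod_{i=1}^nP_i(y_i)\\
\text{s.t.}\quad & y_0\prod_{i=1}^nP_i(y_i)^{1/n}\ge1,\\
& e^{-1}\le y_i\le e,\quad i=0,\dots,n .
\end{aligned}
\tag{20}
$$

We write its logarithmic variables as $(x_0,x)\in[-1,1]^{n+1}$. With $q(x)=\sum_{i=1}^n\ln\cosh(x_i-c_i)$, we have

$$
F_0=\sigma x_0+q,\qquad G=x_0+\frac qn,\qquad F_0=\sigma G+\Big(1-\frac\sigma n\Big)q .
\tag{21}
$$

The unique solution is $(0,c)$, with $v^*=0$, and $K=1/2$. Since $|x_i-c_i|\le3/2$,

$$
|x-c|^2/3\le q(x)\le|x-c|^2/2 .
\tag{22}
$$

If $(x_0,x)\in X(\delta)$, then (21) gives $q\le2\sigma\delta$ and $-2\delta\le x_0\le0$. Using $x_0^2\le|x_0|$, we obtain $x_0^2+|x-c|^2\le8\sigma\delta$. Hence Assumption 1 holds with

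$$
\kappa=4\sigma .
$$

A *certificate* for (20) is a finite binary tree of boxes with the following properties. Its root is $[-1,1]^{n+1}$, and every inner box is divided by a coordinate hyperplane. In every leaf, $F_0\ge-\sigma\epsilon$ holds on the convex hull of the feasible points of that leaf.

This definition covers every bound obtained by minimizing $F_0$, or a function below $F_0$ on the whole box, over a convex set containing the feasible points of the box. A rectangular method with such bounds produces a certificate when it closes the optimality gap to $\epsilon$. The last pass of our algorithm also produces one, because at termination the least lower bound is $F_0(\omega)\ge\sigma G(\omega)\ge-\sigma\epsilon$.

**Lemma 11.** *Let $2\epsilon<\delta\le1$, $|x-c|^2\le\sigma\delta$, and $|u|\ge3\sqrt{n\delta}$. No leaf of a certificate contains both $(-\delta,x+u)$ and $(-\delta,x-u)$.*

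*Proof.* Suppose that a leaf contains both points. We have $|x\pm u-c|\ge2\sqrt{n\delta}$, so both are feasible by (21) and (22). Their midpoint has objective value at most $-\sigma\delta+\sigma\delta/2<-\sigma\epsilon$, a contradiction. ∎

Call a tree *inward* if, along every branch, the first cut in each coordinate $i\ge1$ lies between the midpoint $0$ and the optimal value $c_i$, endpoints included. Midpoint bisection gives inward trees. So does cutting at the solution, or at any convex combination of the solution and the midpoint.

**Theorem 12.** *In Example 10, let $c$ be uniformly distributed. Statements (i) and (ii) hold with probability tending to $1$ as $n\to\infty$, uniformly in $\sigma$.*

(i) *If $\epsilon\le1/(100n)$, every inward certificate has at least $2^{\lfloor(\sigma n/36)^{1/3}\rfloor}$ leaves, whatever its branching variables.*

(ii) *If $\epsilon\le1/300$, every certificate obtained by midpoint bisection of longest edges has at least $2^{\lfloor(\sigma n^2/144)^{1/3}\rfloor}$ leaves.*

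*Conversely, the algorithm of Section 4 with midpoint bisection of longest edges takes at most $L\exp(O(\sigma^{1/3}n^{2/3}))$ iterations in expectation.*

*Proof.* Take $\delta=1/(36n)$ in (i) and $\delta=1/144$ in (ii). Put $j=\lfloor(\sigma\delta n^2)^{1/3}\rfloor$. Then $j\le n/2$ and $j\to\infty$.

The number of indices with $|c_i|\le j/n$ is binomial with mean $2j$. By Chebyshev's inequality, it is at least $j$ with probability tending to $1$. Choose a set $I$ of $j$ such indices. Then

$$
\sum_{i\in I}c_i^2\le j^3/n^2\le\sigma\delta .
\tag{23}
$$

Call $(-\delta,x)$ a *witness* if $x_i=c_i$ for $i\notin I$ and $x_i$ lies between $0$ and $c_i$ for $i\in I$. By (23), every witness has $|x-c|^2\le\sigma\delta$.

We claim that a leaf containing a witness has been cut in every coordinate of $I$. Suppose that a coordinate $i\in I$ is uncut.

In case (i), apply Lemma 11 with $u$ equal to half the $i$th unit vector. Its norm is $1/2=3\sqrt{n\delta}$, and the leaf contains $(-\delta,x\pm u)$, a contradiction.

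In case (ii), an edge of length $2$ remains, so no coordinate has been cut twice. Every edge is then $[-1,1]$, $[-1,0]$, or $[0,1]$. Let $u$ agree with $c$ outside $I$ and vanish on $I$. The leaf contains $(-\delta,x\pm u)$. Since $|c|^2/n\to1/12$ in probability, (23) gives

$$
|u|^2\ge|c|^2-n/576\ge n/16=9n\delta
$$

with probability tending to $1$. This again contradicts Lemma 11, and the claim follows.

We now show, by induction from the leaves, that a box containing a witness and having $a$ uncut coordinates in $I$ has at least $2^a$ leaves below it. For a leaf, $a=0$ by the claim. If the box is cut in one of these $a$ coordinates, move that coordinate of the witness to the cut point. The tree is inward, so the new point is a witness, and it lies in both children. For any other cut, pass to a child containing the witness. At the root, we obtain $2^j$ leaves. This proves (i) and (ii).

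For the converse, fix a level $\ell$ and put $h=h_{\ell+1}=2^{-\ell}$. Each box that is cut at this level contains a grid cube of side $h$ within distance $2\sqrt\kappa\,h$ of $(0,c)$. Each such cube lies in at most $n+1$ boxes cut at this level. Its edge in coordinate $0$ has at most $4\sqrt\kappa+2$ possible positions.

For $i\ge1$, the number $c_i$ is uniform modulo $h$. Summing over all grid intervals $\Delta$ of the real line, we obtain for every $\lambda>0$

$$
\mathbb E\sum_\Delta e^{-\lambda\operatorname{dist}(c_i,\Delta)^2/h^2}=1+\sqrt{\pi/\lambda}.
$$

By independence, the expected number of cuts at level $\ell$ is at most

$$
(n+1)(4\sqrt\kappa+2)\,e^{4\kappa\lambda}\big(1+\sqrt{\pi/\lambda}\big)^n .
$$

Take $\lambda=(n/\kappa)^{2/3}$, and sum over the levels. ∎

The next theorem applies to all rectangular branching rules, including rules that know the solution in advance.

**Theorem 13.** *In Example 10, let $\epsilon\le1/300$. For every $c$, every certificate has at least*

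$$
\binom{\lfloor n/2\rfloor}{\lfloor\sigma/18\rfloor}
$$

*leaves. For $18\le\sigma\le n/4$, this is at least $(8n/\sigma)^{\sigma/36}$.*

*Proof.* Put $\delta=1/72$ and $b=\lfloor\sigma/18\rfloor$. For integers $r,s\ge0$, say that a box has *type* $(r,s)$ if it contains a point $(-\delta,x)$ with the following two properties.

(a) The vector $x$ differs from $c$ in at most $b-s$ coordinates, and by at most $1/2$ in each.

(b) For a set $I$ of $\lceil n/2\rceil+r$ indices, $x_i=c_i$ and the $i$th edge contains $[c_i-1/2,\,c_i+1/2]$.

Such a box is not a leaf. Indeed, $|x-c|^2\le b/4\le\sigma\delta$. The vector $u$ that equals $1/2$ on $I$ and $0$ elsewhere has $|u|^2\ge n/8=9n\delta$, so Lemma 11 applies.

We prove by induction on the height of the subtree that a box of type $(r,s)$ has at least $\binom rs$ leaves below it. This is trivial if $r=0$ or $s=0$.

Otherwise consider its cut. If the cut does not pass through the interior of an interval in (b), one child still has type $(r,s)$.

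Suppose that it passes through the interior of the interval of some $i\in I$. Remove $i$ from $I$. A child containing $(-\delta,x)$ has type $(r-1,s)$. Moving $x_i$ to the cut point shows that the other child has type $(r-1,s-1)$. Pascal's identity completes the induction.

The root has type $(\lfloor n/2\rfloor,b)$. For $\sigma\ge18$, use $\binom rb\ge(r/b)^b$ together with $\sigma/36\le b\le\sigma/18$. ∎

Table 1 combines Theorems 5, 6, 12, and 13.

**Table 1.** Logarithm of the mean number of nodes in Example 10, for uniform $c$, $\epsilon=1/300$, $18\le\sigma\le n/4$, and $n\to\infty$.

| Branching rule | Logarithm of the node count |
|---|---|
| Longest edge, $\alpha=1/2$ | $\Theta(\sigma^{1/3}n^{2/3})$ |
| Rule A, any fixed $\alpha<1/2$ | $\Theta(\sigma\ln(n/\sigma))$ |
| Rule B | $\Theta(\sigma\ln(n/\sigma))$ |
| Smallest certificate | $\Theta(\sigma\ln(n/\sigma))$ |

Finally, we examine the factor $J$ in the resolution used by Theorem 7. The following statement is geometric. We do not claim that its set arises from a problem (MP).

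**Proposition 14.** *Fix an integer $\tau\ge2$. For all large $n$, there are an integer $A\sim\ln\ln n/\ln(2\tau)$ and a set $X\subseteq[0,A]^n$ with the following properties.*

(i) *The set $X$ contains at most $n^3$ points whose pairwise distances in the maximum norm exceed $2$.*

(ii) *Every cover of $[0,A]^n$ by at most $n^\tau$ subboxes includes a box that meets $X$ and has the full width $A$.*

*Proof.* Put $T_a=2^{-(2\tau)^{a-1}}$ for $a\ge1$, and let $A$ be the largest index with $T_A\ge n^{-1/2}$. Set $T_0=1$, and redefine $T_a=0$ for $a>A$. Let $\pi$ be the distribution on $\{0,\dots,A\}$ with $\pi([a,\infty))=T_a$.

For integers $0\le a\le b\le A$, we claim that

$$
\pi([a-1,b+1])^\tau\ge\pi([a,b]).
\tag{24}
$$

If $a\ge2$, the left side is at least $(T_{a-1}/2)^\tau\ge T_{a-1}^{2\tau}=T_a$. If $a\le1$, it equals $(1-T_{b+2})^\tau\ge1-\tau T_{b+2}\ge1-T_{b+1}$. In both cases (24) follows.

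Give $\{0,\dots,A\}^n$ the product distribution. By (24), an integer box of probability at least $n^{-\tau}$ has probability at least $1/n$ after it is enlarged by $1$ on each side. Draw $n^3$ independent points. The probability that they miss one of these enlarged boxes is at most $(A+1)^{2n}e^{-n^2}<1$.

Fix a sample that meets all of them. Let $X$ be the union of the cubes of radius $1$ about the sample points, intersected with $[0,A]^n$. Then (i) holds.

A cover as in (ii) includes a box of probability at least $n^{-\tau}$, and this box meets $X$. If its width were less than $A$, each edge would miss $0$ or $A$. Its probability would then be at most $(1-n^{-1/2})^n<n^{-\tau}$, a contradiction. ∎

Since $\tau$ is arbitrary, no bound polynomial in $n$ and the packing number can hold for all sets if the ratio of box width to packing resolution is $o(\log\log n)$.

## 6. Concluding Remarks

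For problems (MP) with a bounded condition number, every fixed ratio $\alpha<1/2$ gives a number of nodes polynomial in $n$ and $\log(1/\epsilon)$, provided that the cuts are oriented by Rule A. The midpoint offers no choice of orientation, and it can need $\exp(\Omega(n^{2/3}))$ nodes even when the solution is placed at random. Apart from constants in the exponent and logarithmic factors in the tolerance, Rules A and B are optimal among rectangular branching rules in the range of Theorem 13. Rule C extends the approach to multiple and degenerate solutions.

The results have definite limits. They count exactly solved convex programs, so they do not describe the fully linearized algorithm of [1] or explain its small numerical tests. The constants in the exponents are large and have not been optimized. The lower bounds compare branching rules under the bounding model of Section 5, and they do not cover range reduction, Lagrangian bounds, or nonrectangular branching. In particular, Example 10 is easy once its structure is used.

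It remains open whether the convexity in (RCP) allows the factor $J$ in Theorem 7 to be replaced by a constant.
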